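\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H^2}
\newcommand{\UU}{\mathbb U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{A short proof of the maximum principle for stochastic flows with interaction: convex control set and regular cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the maximum principle of Dorogovtsev, Han, Hlyniana and Li for a controlled equation with interaction driven by a Brownian sheet. The coefficients are Lipschitz and differentiable, and the control set is convex. The cost is regular: it can be differentiated under the expectation, and its derivatives in the measure are square integrable. The original proof uses this last condition tacitly. We verify it for differentiable costs whose derivatives grow at most linearly, and show by an example that it cannot be omitted. Our proof has no variational equation. One estimate solves both the state equation and the adjoint equation, and the principle follows from an exact formula for the increment of the cost and dominated convergence.
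\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns necessary conditions of optimality for particles that move according to an equation with interaction in the sense of Dorogovtsev \cite{Dor}. The controlled system is
\begin{equation}\label{state}
\left\{\begin{array}{l}
dX(u,t)=b(t,X(u,t),\mu_t,\alpha_t)\,dt+\int_{\R^d}\sigma(t,X(u,t),\mu_t,\alpha_t,r)\,W(dt,dr),\\[2pt]
X(u,0)=u,\quad u\in\R^d,\\[2pt]
\mu_t=\mu_0\circ X(\cdot,t)^{-1}.
\end{array}\right.
\end{equation}
Here $W$ is an $m$-dimensional Brownian sheet, and the initial mass distribution $\mu_0$ belongs to the set $\mathcal P_2(\R^d)$ of probability measures with finite second moment. The control $\alpha$ takes values in a closed convex set $\mathbf U\subset\R^k$ and is chosen to minimize
\begin{equation}\label{cost}
J(\alpha)=\E\Big[\int_0^Tf(t,\mu_t,\alpha_t)\,dt+g(\mu_T)\Big].
\end{equation}
Dorogovtsev, Han, Hlyniana and Li \cite[Section 5]{DHHL} obtained the maximum principle for this problem: an optimal control $\alpha^*$ satisfies
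\[
\Big\langle\int_{\R^d}H^*_\alpha(u,t)\,\mu_0(du),\,a-\alpha^*_t\Big\rangle\ge0,\qquad a\in\mathbf U.
\]
The Hamiltonian $H$ is evaluated along the optimal flow and the solution of a backward stochastic differential equation (BSDE) with interaction. Earlier, Ostapenko \cite{Ost} had treated the deterministic problem, and BSDEs with interaction had been studied in \cite{DD}.

The proof in \cite{DHHL} follows the usual scheme for convex control sets, which is also used for equations in Hilbert space \cite{Ben} and for McKean--Vlasov equations \cite{CD}. One perturbs the control by a term of order $\varepsilon$ and introduces a variational equation with solution $V$. One proves that $(X^\varepsilon-X^*)/\varepsilon\to V$, which in \cite{DHHL} takes six remainder terms and three applications of Gronwall's inequality. Then $V$ is eliminated by It\^o's formula. The adjoint equation needs an a priori estimate of its own. For equations without interaction, Jourani and Silva \cite{JS} found a different route, through Ekeland's principle, metric regularity and a multiplier rule.

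We apply duality to the difference $X^\varepsilon-X^*$ itself, before taking any limit. The error made in linearizing $b$ and $\sigma$ then appears only in a scalar product with the fixed adjoint process. By dominated convergence, this scalar is $o(\varepsilon)$ as soon as $X^\varepsilon-X^*=O(\varepsilon)$ in mean square. Thus the flow is never differentiated with respect to the control, and the derivatives of the coefficients need not be continuous. Moreover, the $O(\varepsilon)$ bound and the solvability of both equations come from the single estimate \eqref{small}. From stochastic calculus we need only the stochastic integral with its isometry, and It\^o's representation theorem.

The ingredients are known. Increment formulas go back to Rozonoer \cite{Roz}, and their stochastic form is the standard tool for proving \emph{sufficiency} under convexity \cite{CD}. The closest use known to us is by Kerimkulov, \v Si\v ska and Szpruch \cite[Lemma 2.3]{KSS}. In the analysis of an algorithm, they bound the remainder by second derivatives, with $\sigma$ affine in the state. The duality between forward and backward equations is due to Bismut \cite{Bis}. We use it in the form given by Backhoff and Silva \cite[Proposition 3.1]{BS}, and the idea of solving BSDEs by duality is that of L\"u and Zhang \cite{LZ}. Exponential weights are used as in \cite{EPQ}, and the lifting of functions of a measure is due to Lions (see \cite{Car}). Our contribution is to combine these ideas into a proof of the necessary condition that requires only first derivatives.

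One assumption needs comment. No integrability condition on $f$ and $g$ is stated in \cite{DHHL}, but the proof there differentiates \eqref{cost} under the expectation and solves the adjoint equation in $L^2$. We record these two requirements in Definition~\ref{regular}, and assume nothing else beyond the hypotheses of \cite{DHHL}. They hold under the usual growth condition (Lemma~\ref{growth}), and without them the statement is false (Example~\ref{counter}).

The paper is organized as follows. Section~\ref{sec:sheet} contains the estimate and the duality for integrals with respect to the Brownian sheet. Section~\ref{sec:diff} gives two lemmas on differentiation under an integral. In Section~\ref{sec:bsde} we solve the BSDE with interaction, and in Section~\ref{sec:mp} we prove the maximum principle. Section~\ref{sec:lq} treats the linear quadratic case.

\section{Brownian sheet}\label{sec:sheet}

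Let $(\mathcal F_t)_{0\le t\le T}$ be the augmented filtration of $W$. We work in the spaces
\[
\cX=L^2(\mu_0;\R^d),\qquad \cZ=L^2(\mu_0\otimes dr;\R^{d\times m}).
\]
The norm and the scalar product of any separable Hilbert space $V$ are written $|\cdot|$ and $\ip\cdot\cdot$. The space $\HH(V)$ consists of the progressively measurable $V$-valued processes for which the equivalent norms
\[
\|y\|_\beta^2=\E\int_0^Te^{\beta t}|y_t|^2dt,\qquad\beta\in\R,
\]
are finite. We put $\|y\|=\|y\|_0$. Elements of $\HH(\cX)$ and $\HH(\cZ)$ are identified with jointly measurable random fields, so that $X_t=X(\cdot,t)$.

For $q\in\HH(\cZ)$, let $\int_0^tq\,dW$ denote the $\cX$-valued martingale
\[
u\mapsto\int_0^t\int_{\R^d}q(u,s,r)\,W(ds,dr).
\]
Integrating It\^o's isometry over $u$ gives $\E|\int_0^tq\,dW|^2=\E\int_0^t|q_s|^2ds$. For $y=(y^1,y^2)\in\HH(\cX\times\cZ)$, put
\[
(Iy)_t=\int_0^ty^1_s\,ds+\int_0^ty^2\,dW .
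\]
The isometry and the Cauchy--Schwarz inequality give
\begin{equation}\label{basic}
\E|(Iy)_t|^2\le(1+T)\,\E\int_0^t|y_s|^2ds .
\end{equation}
Multiply by $e^{-\beta t}$, where $\beta>0$, and integrate over $t$. Since $\int_s^Te^{-\beta t}dt\le e^{-\beta s}/\beta$, we get
\begin{equation}\label{small}
\|Iy\|_{-\beta}\le\theta_\beta\|y\|_{-\beta},\qquad\theta_\beta=\sqrt{(1+T)/\beta}.
\end{equation}

Every $\zeta\in L^2(\mathcal F_T;\cX)$ can be written as
\begin{equation}\label{rep}
\zeta=\E\zeta+\int_0^Tq\,dW,\qquad q\in\HH(\cZ).
\end{equation}
Indeed, let $(e_j)$ be an orthonormal basis of $L^2(\R^d)$. The independent Brownian motions $w_j(t)=\int_0^t\int e_j(r)W(ds,dr)$ generate the filtration. By It\^o's representation theorem \cite[Theorem 4.3.3]{Oks}, a square integrable functional of $w_1,\dots,w_n$ is its mean plus stochastic integrals with respect to $w_1,\dots,w_n$. So \eqref{rep} holds for such a functional multiplied by a vector of $\cX$. These products span a dense subspace, and by the isometry the variables of the form \eqref{rep} make up a closed subspace.

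\begin{lemma}\label{dual}
Let $\xi\in L^2(\mathcal F_T;\cX)$ and $\eta\in\HH(\cX)$. The equation
\begin{equation}\label{linear}
p_t=\xi+\int_t^T\eta_s\,ds-\int_t^Tq\,dW,\qquad0\le t\le T,
\end{equation}
has a unique solution $\lambda=(p,q)\in\HH(\cX\times\cZ)$. For every $y\in\HH(\cX\times\cZ)$,
\begin{equation}\label{duality}
\E\int_0^T\ip{\lambda_t}{y_t}\,dt=\E\ip{\xi}{(Iy)_T}+\E\int_0^T\ip{\eta_t}{(Iy)_t}\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta=\xi+\int_0^T\eta_t\,dt$. Equation \eqref{linear} holds exactly when $q$ is the integrand in \eqref{rep} and $p_t=\E[\xi+\int_t^T\eta_s\,ds\mid\mathcal F_t]$. This gives existence and uniqueness.

If $y=(y^1,0)$, then by Fubini's theorem the right side of \eqref{duality} is
\[
\E\int_0^T\Big\langle\xi+\int_t^T\eta_s\,ds,\;y^1_t\Big\rangle dt=\E\int_0^T\ip{p_t}{y^1_t}\,dt .
\]
If $y=(0,y^2)$, then $Iy$ is a martingale, so $(Iy)_t$ may be replaced by $(Iy)_T$ in \eqref{duality}. The right side becomes $\E\ip{\zeta}{(Iy)_T}$, which equals $\E\int_0^T\ip{q_t}{y^2_t}\,dt$ by the isometry.
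\end{proof}

\section{Differentiation of Functions of a Measure}\label{sec:diff}

For $Y\in\cX$, put $\mu_Y=\mu_0\circ Y^{-1}$. The pair $(Y,Y')$ couples $\mu_Y$ and $\mu_{Y'}$, so the Wasserstein distance satisfies
\begin{equation}\label{wass}
W_2(\mu_Y,\mu_{Y'})\le|Y-Y'| .
\end{equation}

\begin{definition}\label{def:diff}
The \emph{lift} of a function $\varphi(x,\mu,a)$ is the map $(x,Y,a)\mapsto\varphi(x,\mu_Y,a)$ on the space $\R^d\times\cX\times\R^k$ with norm $|x|+|Y|+|a|$. We call $\varphi$ \emph{differentiable} if its lift is Fr\'echet differentiable. For scalar $\varphi$, the partial gradients of the lift are denoted by $\varphi_x\in\R^d$, $\varphi_\mu\in\cX$ and $\varphi_\alpha\in\R^k$.
\end{definition}

If $\varphi$ has a Lions derivative, then its lift is differentiable in $Y$, and $\varphi_\mu(u)$ is that derivative at the point $Y(u)$. If in addition $\varphi_x$ and $\varphi_\alpha$ exist and are continuous in $(x,\mu,a)$, then $\varphi$ is differentiable: change $Y$ first, and then apply the mean value theorem in $(x,a)$. All gradients below are measurable, because their coordinates are limits of difference quotients.

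The next lemma is a form of the classical differentiability of integral functionals on $L^2$.

\begin{lemma}\label{taylor}
Let $(S,\mathfrak m)$ be a measure space, $V$ a separable Banach space, and $\varphi:S\times V\to\R$ a measurable function. Suppose that each $\varphi(s,\cdot)$ has a Fr\'echet derivative $\ell(s)$ at $0$, and that
\[
|\varphi(s,h)-\varphi(s,0)|\le(\kappa(s)+C|h|)\,|h|
\]
with $\kappa\in L^2(\mathfrak m)$ and $C\ge0$. Then, as $h\to0$ in $L^2(\mathfrak m;V)$,
\[
\int_S\big|\varphi(s,h(s))-\varphi(s,0)-\ell(s)h(s)\big|\,\mathfrak m(ds)=o(\|h\|_{L^2}).
\]
\end{lemma}

\begin{proof}
Denote the integrand by $r_h$. Put $\rho_h=\min(r_h/|h|,2\kappa)$, with $\rho_h=0$ where $h=0$. Since $|\ell|\le\kappa$, we have $r_h\le\rho_h|h|+C|h|^2$. Hence
\[
\int_Sr_h\,d\mathfrak m\le\|\rho_h\|_{L^2}\|h\|_{L^2}+C\|h\|_{L^2}^2 .
\]
Every sequence $h_n\to0$ in $L^2$ has a subsequence that tends to $0$ almost everywhere. Along it $\|\rho_{h_n}\|_{L^2}\to0$, by differentiability and dominated convergence. Thus $\|\rho_h\|_{L^2}\to0$.
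\end{proof}

The second lemma is needed only because $\sigma$ is assumed differentiable for each $r$, rather than as a map into $L^2(dr)$.

\begin{lemma}\label{underdr}
Let $V$ be a normed space, and let $\psi(h,\cdot)\in L^2(dr;\R^{d\times m})$ for $h\in V$. Suppose that $|\psi(h,\cdot)-\psi(0,\cdot)|\le L|h|$, and that each $\psi(\cdot,r)$ has a Fr\'echet derivative $\psi'(r)$ at $0$. Then for $q\in L^2(dr;\R^{d\times m})$, the function $h\mapsto\ip{\psi(h,\cdot)}{q}$ has the Fr\'echet derivative $h\mapsto\ip{\psi'(\cdot)h}{q}$ at $0$.
\end{lemma}

\begin{proof}
By Fatou's lemma, $|\psi'(\cdot)h|\le L|h|$. Let $0\ne h_n\to0$, and put
\[
\rho_n(r)=|\psi(h_n,r)-\psi(0,r)-\psi'(r)h_n|/|h_n| .
\]
Then $\rho_n\to0$ pointwise and $\int\rho_n^2\,dr\le4L^2$. For every $M>0$ we have, pointwise in $r$,
\[
\rho_n|q|\le\min(\rho_n|q|,M|q|^2)+\rho_n^2/M .
\]
Dominated convergence gives $\limsup_n\int\rho_n|q|\,dr\le4L^2/M$. Now let $M\to\infty$.
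\end{proof}

\section{Backward stochastic differential equation with interaction}\label{sec:bsde}

In a BSDE with interaction, the drift at the point $u$ depends on the whole fields $p(\cdot,t)$ and $q(\cdot,t,\cdot)$. We therefore write it as one equation in $\cX$:
\begin{equation}\label{bsde}
p_t=\xi+\int_t^TD_s(p_s,q_s)\,ds-\int_t^Tq\,dW .
\end{equation}

\begin{lemma}\label{wellposed}
Let $\xi\in L^2(\mathcal F_T;\cX)$. Let the random maps $D_t:\cX\times\cZ\to\cX$ be progressively measurable and Lipschitz with a nonrandom constant $L'$, and let $D(0)\in\HH(\cX)$. Then \eqref{bsde} has a unique solution in $\HH(\cX\times\cZ)$.
\end{lemma}

\begin{proof}
Suppose first that $\lambda$ solves \eqref{linear} with terminal value $0$. Take $y_t=e^{\beta t}\lambda_t$ in \eqref{duality}. Since $\|y\|_{-\beta}=\|\lambda\|_\beta$, estimate \eqref{small} gives
\[
\|\lambda\|_\beta^2\le\|\eta\|_\beta\|Iy\|_{-\beta}\le\theta_\beta\|\eta\|_\beta\|\lambda\|_\beta .
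\]
Now consider the map that sends $\lambda$ to the solution of \eqref{linear} with data $\xi$ and $\eta=D(\lambda)$. By the last inequality, applied to differences, it has Lipschitz constant $L'\theta_\beta$ in the norm $\|\cdot\|_\beta$. For large $\beta$ it is a contraction.
\end{proof}

\begin{remark}
In \cite[Section 4]{DHHL}, the drift at $u$ is a Lipschitz function of $p_t(u)$, $q_t(u,\cdot)$ and two images of $\mu_0$, under maps of $v$ that involve $p_t(v)$ and $q_t(v,\cdot)$. If these maps are uniformly Lipschitz in $p_t(v)$ and $q_t(v,\cdot)$, then $D_t$ is Lipschitz by \eqref{wass}. For square integrable data, Lemma~\ref{wellposed} then covers that equation too.
\end{remark}

\section{Stochastic Maximum Principle}\label{sec:mp}

The set $\UU$ of admissible controls consists of the processes in $\HH(\R^k)$ with values in $\mathbf U$. The dimensions $d,m,k$ are arbitrary. The functions $b,\sigma,f,g$ are Borel, and we assume the following.

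\begin{itemize}
\item[(A1)] The pair $(b,\sigma)$, regarded as a function of $(t,x,\mu,a)$ with values in $\R^d\times L^2(dr;\R^{d\times m})$, satisfies $|(b,\sigma)(t,0,\delta_0,0)|\le L$ and
\[
|(b,\sigma)(t,x,\mu,a)-(b,\sigma)(t,x',\mu',a')|\le L\big(|x-x'|+W_2(\mu,\mu')+|a-a'|\big).
\]
\item[(A2)] For all $t$ and $r$, the functions $b$ and $\sigma$ are differentiable in $(x,\mu,a)$. The gradients $f_\mu$, $f_\alpha$ and $g_\mu$ exist.
\end{itemize}
The hypotheses of \cite[Section 5]{DHHL} imply (A1) directly, and they imply (A2) by the comment after Definition~\ref{def:diff}.

Fix any $\alpha^*\in\UU$, not necessarily optimal. A star denotes evaluation along $\alpha^*$ and its state $X^*$. For another control $\alpha$ with state $X$, write $\delta\alpha=\alpha-\alpha^*$ and $\delta X=X-X^*$. States are regarded as elements of $\HH(\cX)$, since a $\mu_0$-null set of particles affects neither $\mu_t$ nor $J$.

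\begin{lemma}\label{stable}
For each $\alpha\in\UU$, equation \eqref{state} has a unique solution $X\in\HH(\cX)$. With a constant $C$ depending only on $L$ and $T$,
\[
\|\delta X\|^2+\E|\delta X_T|^2\le C\|\delta\alpha\|^2 .
\]
\end{lemma}

\begin{proof}
Let $F_t(Y,a)\in\cX\times\cZ$ be the field $u\mapsto(b,\sigma)(t,Y(u),\mu_Y,a)$. By (A1) and \eqref{wass}, we have $|F_t(0,0)|\le L$ and
\[
|F_t(Y,a)-F_t(Y',a')|\le2L|Y-Y'|+L|a-a'| .
\]
Equation \eqref{state} reads $X=\mathrm{id}+IF(X,\alpha)$. Choose $\beta$ with $4L\theta_\beta\le1$. By \eqref{small}, the right side is a contraction in $X$, and
\[
\|\delta X\|_{-\beta}\le\tfrac12\|\delta X\|_{-\beta}+\tfrac14\|\delta\alpha\|_{-\beta}.
\]
This bounds $\|\delta X\|$. The bound at time $T$ then follows from \eqref{basic}.
\end{proof}

Whenever its terms are finite, define the Taylor remainder of the cost by
\begin{equation}\label{RJ}
\begin{split}
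\cR_J(\alpha)={}&J(\alpha)-J(\alpha^*)-\E\ip{g^*_\mu}{\delta X_T}\\
&-\E\int_0^T\big(\ip{f^*_\mu(t)}{\delta X_t}+\ip{f^*_\alpha(t)}{\delta\alpha_t}\big)dt .
\end{split}
\end{equation}
For $\tilde\alpha\in\UU$ and $0<\varepsilon\le1$, put $\alpha^\varepsilon=\alpha^*+\varepsilon(\tilde\alpha-\alpha^*)$. This control is admissible because $\mathbf U$ is convex.

\begin{definition}\label{regular}
The cost is \emph{regular} at $\alpha^*$ if $f^*_\mu\in\HH(\cX)$, $g^*_\mu\in L^2(\mathcal F_T;\cX)$, and for every $\tilde\alpha\in\UU$ the remainder $\cR_J(\alpha^\varepsilon)$ is defined for small $\varepsilon$ and is $o(\varepsilon)$.
\end{definition}

This is what the argument of \cite{DHHL} uses. The first two conditions say that the adjoint equation has square integrable data. Given those, the third follows from the two limits asserted there, for $(X^\varepsilon-X^*)/\varepsilon$ and for $(J(\alpha^\varepsilon)-J(\alpha^*))/\varepsilon$. Under the usual growth condition we can prove it directly.

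\begin{lemma}\label{growth}
Suppose that $f(t,\cdot,\cdot)$ and $g$ are differentiable, that $f(\cdot,\delta_0,0)$ is integrable, and that at every point $(t,Y,a)$
\[
|f_\mu|+|f_\alpha|+|g_\mu|\le L(1+|Y|+|a|).
\]
Then $J$ is finite on $\UU$ and $\cR_J(\alpha)=o(\|\delta\alpha\|)$. The cost is regular at every $\alpha^*\in\UU$.
\end{lemma}

\begin{proof}
The gradients along $\alpha^*$ are square integrable by the assumed bound. By the mean value theorem, the lifts of $f$ and $g$ change by at most $L(1+|z|+|h|)|h|$ between the points $z$ and $z+h$. Hence $J$ is finite. Apply Lemma~\ref{taylor} to $f$ on $\Omega\times[0,T]$ around $z=(X^*_t,\alpha^*_t)$, and to $g$ on $\Omega$ around $z=X^*_T$, with $\kappa=L(1+|z|)$. Lemma~\ref{stable} completes the proof.
\end{proof}

For $(p,q)\in\R^d\times L^2(dr;\R^{d\times m})$, the Hamiltonian is $H=K+f$, where
\[
K(t,x,\mu,a,p,q)=\ip{b(t,x,\mu,a)}{p}+\int_{\R^d}\ip{\sigma(t,x,\mu,a,r)}{q(r)}\,dr .
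\]
By Lemma~\ref{underdr}, $K$ is differentiable in $(x,\mu,a)$. It is linear in $(p,q)$, and by (A1) its lift is Lipschitz with constant $L|(p,q)|$. Therefore
\begin{equation}\label{gradK}
|K_x|,\ |K_\mu|,\ |K_\alpha|\le L|(p,q)| .
\end{equation}
The adjoint equation of \cite{DHHL} is
\begin{equation}\label{adjoint}
\left\{\begin{array}{l}
-dp(u,t)=\Big[H^*_x(u,t)+\int_{\R^d}H^*_\mu(v,t)(u)\,\mu_0(dv)\Big]dt\\[4pt]
\qquad\qquad\qquad-\int_{\R^d}q(u,t,r)\,W(dt,dr),\\[4pt]
p(u,T)=g^*_\mu(u),
\end{array}\right.
\end{equation}
where the argument $(u,t)$ stands for $(t,X^*(u,t),\mu^*_t,\alpha^*_t,p(u,t),q(u,t,\cdot))$.

Suppose that the cost is regular at $\alpha^*$. Equation \eqref{adjoint} has the form \eqref{bsde} with an affine $D_t$. We have $D_t(0)=f^*_\mu(t)$, and by \eqref{gradK} the linear part has norm at most $2L$. So Lemma~\ref{wellposed} gives a unique solution $\lambda=(p,q)\in\HH(\cX\times\cZ)$.

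\begin{remark}
By Lemma~\ref{underdr}, the gradients of $H$ may be computed under the integral in $r$. This gives the expanded form of \eqref{adjoint} in \cite{DHHL}. For $H_\mu$ that integral is a weak integral in $\cX$. By Fubini's theorem it agrees with the pointwise integral whenever the latter converges absolutely.
\end{remark}

Put $K^\alpha(u,t)=K(t,X(u,t),\mu_t,\alpha_t,p(u,t),q(u,t,\cdot))$, where $(p,q)$ is still the adjoint process of $\alpha^*$. The Taylor remainder of $K$ is
\[
\begin{split}
\cR_K(\alpha)=\E\int_0^T\!\!\int_{\R^d}\Big[K^\alpha-K^*&-\ip{K^*_x}{\delta X(u,t)}\\
&-\ip{K^*_\mu}{\delta X_t}-\ip{K^*_\alpha}{\delta\alpha_t}\Big]\mu_0(du)\,dt .
\end{split}
\]
Finally, put $G_t=\int_{\R^d}H^*_\alpha(u,t)\,\mu_0(du)$. The next lemma gives the increment of the cost exactly.

\begin{lemma}\label{increment}
Let the cost be regular at $\alpha^*$. For every $\alpha\in\UU$ for which $\cR_J(\alpha)$ is defined,
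\begin{equation}\label{incr}
J(\alpha)-J(\alpha^*)=\E\int_0^T\ip{G_t}{\delta\alpha_t}\,dt+\cR_K(\alpha)+\cR_J(\alpha).
\end{equation}
\end{lemma}

\begin{proof}
Use \eqref{duality} with $\xi=g^*_\mu$, $\eta=D(\lambda)$ and $y=F(X,\alpha)-F(X^*,\alpha^*)$. Then $Iy=\delta X$, and
\begin{align*}
\ip{\lambda_t}{y_t}&=\int_{\R^d}(K^\alpha-K^*)\,\mu_0(du),\\
\ip{\eta_t}{\delta X_t}&=\int_{\R^d}\big[\ip{K^*_x}{\delta X(u,t)}+\ip{K^*_\mu}{\delta X_t}\big]\mu_0(du)+\ip{f^*_\mu(t)}{\delta X_t}.
\end{align*}
Thus \eqref{duality} says that
\[
\E\ip{g^*_\mu}{\delta X_T}+\E\int_0^T\ip{f^*_\mu(t)}{\delta X_t}\,dt
=\E\int_0^T\!\!\int_{\R^d}\ip{K^*_\alpha}{\delta\alpha_t}\,\mu_0(du)\,dt+\cR_K(\alpha).
\]
Substitute this into \eqref{RJ}.
\end{proof}

We can now prove the maximum principle.

\begin{theorem}\label{main}
Assume \textup{(A1)} and \textup{(A2)}. Let $\alpha^*\in\UU$ be optimal, and let the cost be regular at $\alpha^*$, as it is under the conditions of Lemma~\ref{growth}. Then \eqref{adjoint} has a unique solution $(p,q)\in\HH(\cX\times\cZ)$, and $dt\otimes d\mathbb P$-almost everywhere
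\begin{equation}\label{mp}
\Big\langle\int_{\R^d}H^*_\alpha(u,t)\,\mu_0(du),\,a-\alpha^*_t\Big\rangle\ge0\qquad\text{for all }a\in\mathbf U .
\end{equation}
In particular, \eqref{mp} holds with $a=\tilde\alpha_t$ for every $\tilde\alpha\in\UU$.
\end{theorem}

\begin{proof}
Equation \eqref{adjoint} was solved above. Fix $\tilde\alpha\in\UU$ and take $\alpha=\alpha^\varepsilon$. Apply Lemma~\ref{taylor} on $\Omega\times[0,T]\times\R^d$, with the measure $\mathbb P\otimes dt\otimes\mu_0$, to the lift of $K$ around the point $(X^*(u,t),X^*_t,\alpha^*_t)$. Here
\[
\kappa=L|(p(u,t),q(u,t,\cdot))|,\qquad C=0,\qquad h=(\delta X(u,t),\delta X_t,\delta\alpha_t).
\]
By Lemma~\ref{stable}, $\|h\|_{L^2}=O(\varepsilon)$, so $\cR_K(\alpha^\varepsilon)=o(\varepsilon)$. Now \eqref{incr} gives
\[
0\le J(\alpha^\varepsilon)-J(\alpha^*)=\varepsilon\,\E\int_0^T\ip{G_t}{\tilde\alpha_t-\alpha^*_t}\,dt+o(\varepsilon).
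\]
Hence the last expectation is nonnegative.

Given $a\in\mathbf U$, choose $\tilde\alpha=a$ on the progressive set $\{\ip{G_t}{a-\alpha^*_t}<0\}$ and $\tilde\alpha=\alpha^*$ elsewhere. It follows that this set is null. Letting $a$ run over a countable dense subset of $\mathbf U$ proves \eqref{mp}.
\end{proof}

\begin{remark}
By \eqref{mp}, $G_t=0$ almost everywhere on the set where $\alpha^*_t$ is an interior point of $\mathbf U$. Under the conditions of Lemma~\ref{growth}, both remainders in \eqref{incr} are $o(\|\delta\alpha\|)$ at every $\alpha^*\in\UU$. In that case $G$ is the gradient of $J$ on $\UU$ in the sense of Fr\'echet, and not only of G\^ateaux.
\end{remark}

The following example shows that regularity cannot be dropped.

\begin{example}\label{counter}
Let $d=2$, $m=k=1$, $T=2$, $\mu_0=\delta_0$ and $\mathbf U=[0,1]$. Let $\chi$ be a unit vector of $L^2(\R^2)$, and write $\bar\mu$ for the mean of $\mu$. Take
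\[
b=(\mathbf 1_{t\le1}\sin a,\,0),\qquad\sigma=(0,\,\mathbf 1_{t>1}\chi(r)),\qquad f=0,\qquad g(\mu)=\gamma(\bar\mu),
\]
where $\gamma(x,w)=-x+7\psi(xe^{w^2})$ and $\psi(s)=s^2/(1+s^2)$. These data satisfy the hypotheses stated in \cite[Section 5]{DHHL}, and $J$ is bounded.

We have $X(0,2)=(M,N)$, where $M=\int_0^1\sin\alpha_t\,dt\in[0,1]$ and $N$ is standard normal and independent of $M$. For $0<x\le1$ and $y=\sqrt{\log(1/x)}$,
\[
\E\psi(xe^{N^2})\ge\tfrac12\,\mathbb P(y\le|N|\le y+1)\ge\frac{e^{-(y+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-y^2-1}}{\sqrt{2\pi}}\ge\frac x7 .
\]
Hence $J\ge0=J(0)$, and $\alpha^*=0$ is optimal. Its adjoint process is $p=(-1,0)$, $q=0$. So $G_t=-1$ for $t\le1$, and \eqref{mp} fails for $a=1$.
\end{example}

\section{Linear Quadratic Case}\label{sec:lq}

Formula \eqref{incr} also settles the linear quadratic problem of \cite[Section 6]{DHHL}. Let $d=m=k=1$ and $\mathbf U=\R$. Take
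\begin{gather*}
b=Ax+B\bar\mu+Ca,\qquad\sigma=\varphi(t,r)(A'x+B'\bar\mu+C'a),\\
f=\frac12\Big(Q\int_\R x^2\mu(dx)+S\bar\mu^2+Ra^2\Big),\qquad g=2(\bar\mu-\bar\nu)^2 .
\end{gather*}
Here $Q,S\ge0$, $R>0$, $\nu\in\mathcal P_2(\R)$ and $\sup_t\int\varphi(t,r)^2dr<\infty$. The function $g$ is the squared distance to $\nu$ used in \cite{DHHL}, written in terms of means. Assumptions (A1), (A2) and the conditions of Lemma~\ref{growth} hold. Let $\bar p_t$ and $\bar q_t(r)$ be the $\mu_0$-averages of $p(\cdot,t)$ and $q(\cdot,t,r)$.

\begin{theorem}
In this problem, a control $\alpha^*\in\UU$ with adjoint process $(p,q)$ is optimal if and only if
\begin{equation}\label{lq}
\alpha^*_t=-R^{-1}\Big(C\bar p_t+C'\int_\R\varphi(t,r)\bar q_t(r)\,dr\Big)\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}
Such a control is the only optimal one.
\end{theorem}

\begin{proof}
Condition \eqref{lq} says that $G=0$, so it is necessary by Theorem~\ref{main}. Conversely, the lift of $K$ is affine, so $\cR_K=0$. Moreover,
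\[
\cR_J(\alpha)=\frac12\,\E\int_0^T\big(Q|\delta X_t|^2+S(\bar\mu_t-\bar\mu^*_t)^2+R\,|\delta\alpha_t|^2\big)dt+2\,\E(\bar\mu_T-\bar\mu^*_T)^2 .
\]
If $G=0$, then \eqref{incr} gives $J(\alpha)-J(\alpha^*)\ge\frac R2\|\delta\alpha\|^2$ for every $\alpha\in\UU$. This proves both optimality and uniqueness.
\end{proof}

\end{document}
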